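# THE HYBRID STEEPEST DESCENT METHOD WITHOUT ASYMPTOTIC REGULARITY IN UNIFORMLY SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sahu and Yao proved strong convergence, in Hilbert space, of a hybrid steepest descent method for a uniformly continuous nearly asymptotically nonexpansive mapping $T$. They assumed that the iterates satisfy an asymptotic regularity condition. We prove that the same iteration converges strongly without this condition, and that it does so in every uniformly smooth Banach space. The space need not be strictly convex, and the fixed point set need not be convex. It suffices that $T$ be demicontinuous with a bounded orbit, and that the operator $F$ of the variational inequality be continuous, strongly accretive and of linear growth, with $I-\mu F$ preserving the domain. Our parameter conditions are weaker than those of Sahu and Yao, although one of them still links the step sizes to the asymptotic constants of $T$.

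**Keywords.** Asymptotic regularity; Hybrid steepest descent method; Nearly asymptotically nonexpansive mapping; Uniformly smooth Banach space; Variational inequality.

**2020 Mathematics Subject Classification.** 47H09, 47H10, 47J25.

## 1. Introduction

Let $X$ be a real smooth Banach space with normalized duality mapping $J$, let $C\subseteq X$ be nonempty, closed and convex, and let $F:C\to X$. Given $D\subseteq C$, the variational inequality $\mathrm{VIP}_D(F,C)$ asks for $x^*\in D$ such that
$$\langle Fx^*,J(z-x^*)\rangle\ge0\quad\text{for all }z\in D.\tag{1.1}$$
In Hilbert space $J$ is the identity. There, Yamada's hybrid steepest descent method [16] solves (1.1) over the fixed point set of a nonexpansive mapping without projecting onto that set.

Sahu and Yao [10] treated *nearly asymptotically nonexpansive* mappings $T:C\to C$, a class introduced in [9]. These satisfy
$$\|T^nx-T^ny\|\le k_n(\|x-y\|+a_n),\qquad 1\le k_n\to1,\quad 0\le a_n\to0.\tag{1.2}$$
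Their iteration is
$$y_n=x_n-\alpha_n\mu Fx_n,\qquad x_{n+1}=(1-\lambda_n)y_n+\lambda_nT^ny_n.\tag{1.3}$$
In [10, Theorem 3.2], $X$ is a Hilbert space, $T$ is uniformly continuous with a fixed point, and $F$ is Lipschitzian and strongly monotone. The number $\mu>0$ is suitably small, and $(I-\mu F)(C)\subseteq C$. Strong convergence is proved under four conditions:

- **(A1)** $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- **(A2)** $0<a\le\lambda_n\le b<1$;
- **(A3)** $\sum(k_n-1)<\infty$ and $a_n/\alpha_n\to0$;
- **(A4)** $\|T^nx_n-T^{n+1}x_n\|\to0$ and $\|T^ny_n-T^{n+1}y_n\|\to0$.

Condition (A4) is an assumption about the very sequence whose behaviour is to be determined. Such assumptions have a long history. Lim and Xu [6] proved convergence of an implicit scheme for asymptotically nonexpansive mappings in uniformly smooth spaces, assuming that $\|x_n-Tx_n\|\to0$. Hypotheses of this type also occur in the work of Chidume, Li and Udomene [1] and of Shahzad and Udomene [11]. Those authors consider the wider class of spaces with uniform normal structure and a uniformly Gâteaux differentiable norm.

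Strongly convergent schemes without such hypotheses are known in Hilbert space; see, for example, Yao, Postolache and Kang [17]. Shioji and Takahashi [13] obtained one, based on Cesàro means, in uniformly convex spaces with a uniformly Gâteaux differentiable norm. These arguments use the uniform convexity of the norm to produce approximate fixed points. This raises the following question.

**Problem 1.1.** Does (1.3) converge strongly without (A4) in a uniformly smooth Banach space that is not assumed to be uniformly, or even strictly, convex?

Theorem 3.2 answers this affirmatively. It also weakens (A2), (A3) and the regularity required of $T$ and $F$. To our knowledge, the answer is new even for asymptotically nonexpansive mappings and $Fx=x-u$.

The difficulty is that a step which barely decreases $\|x_n-x^*\|$ may still be long, because spheres may have flat faces. Such a step does, however, barely change the functional $J(x_n-x^*)$. We show that many consecutive steps of this kind produce a piece of a true orbit of $T$, close to $x^*$, along which the corresponding functional is almost constant. A uniform ergodic inequality for orbits then takes the place of the demiclosedness principle.

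Section 2 collects the tools. Section 3 contains the convergence theorems, and Section 4 applies them to viscosity approximation and convex minimization.

## 2. Preliminaries

We fix a Banach limit $\mathrm{LIM}$. This is a shift-invariant linear functional on bounded real sequences whose value lies between the lower and upper limits. The letter $K$ denotes finite constants that may change from line to line.

Let $\{\alpha_n\}\subset(0,1]$. We call a sequence $e_n\ge0$ **negligible** if for every $\delta>0$ there is $N$ such that
$$\sum_{i=m}^ne_i\le\delta\Big(1+\sum_{i=m}^n\alpha_i\Big)\quad\text{whenever }n\ge m\ge N.\tag{2.1}$$
Summable sequences and sequences of order $o(\alpha_n)$ are negligible. So are sums and positive multiples of negligible sequences. Every negligible sequence tends to zero.

The next lemma is a variant of a standard recursion lemma; compare [10, Lemma 2.1].

**Lemma 2.1.** *Assume (A1). Let $c>0$ and $b\ge0$, and let $\{e_n\}$ be negligible. If $t_n\ge0$ and*
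$$t_{n+1}\le(1-c\alpha_n)t_n+cb\alpha_n+e_n(1+t_n)$$
*for all large $n$, then $\limsup_n t_n\le b$.*

*Proof.* Put $u_n=\log(1+t_n)$. For large $n$,
$$u_{n+1}-u_n\le\frac{t_{n+1}-t_n}{1+t_n}\le e_n-c\alpha_n\frac{t_n-b}{1+t_n}.$$
Fix $\beta>b$, set $\kappa=c(\beta-b)/(1+\beta)$, and take $0<\delta<\kappa/2$. If $m$ is large and $t_i\ge\beta$ for $m\le i\le n$, then (2.1) gives
$$u_{n+1}\le u_m+\delta-\frac\kappa2\sum_{i=m}^n\alpha_i.$$
Hence $t_p<\beta$ for infinitely many $p$. For large $n$, let $p\le n$ be the last such index. Then
$$u_{n+1}\le u_{p+1}+\delta\le\log(1+\beta)+cb\alpha_p+e_p+\delta.$$
Since $p\to\infty$ with $n$, we obtain $\limsup u_n\le\log(1+\beta)+\delta$. Now let $\delta\downarrow0$ and $\beta\downarrow b$. □

### 2.1. Uniformly smooth spaces and accretive operators

From now on, $X$ is a real uniformly smooth Banach space and $C\subseteq X$ is nonempty, closed and convex. We use three classical facts.

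- **(F1)** $X$ is reflexive. The mapping $J:X\to X^*$, determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, satisfies $J(tx)=tJx$ for all real $t$. It is norm-to-norm uniformly continuous on bounded sets [2].
- **(F2)** Every nonexpansive self-mapping of a nonempty bounded closed convex subset of $X$ has a fixed point [4].
- **(F3)** If $G:C\to C$ is continuous and $\langle Gx-Gy,J(x-y)\rangle\le k\|x-y\|^2$ on $C$ for some $k<1$, then $G$ has a fixed point [3].

For $\eta>0$, an operator $F:C\to X$ is *$\eta$-strongly accretive* if $\langle Fx-Fy,J(x-y)\rangle\ge\eta\|x-y\|^2$ for all $x,y\in C$.

We use the Bregman distance of the squared norm,
$$W(a,b)=\|a\|^2-\|b\|^2-2\langle a-b,Jb\rangle=\|a\|^2-2\langle a,Jb\rangle+\|b\|^2.$$
It is nonnegative, and $W(a,b)+W(b,a)=2\langle a-b,Ja-Jb\rangle$. Therefore
$$0\le W(a,b)\le2\|a-b\|\,\|Ja-Jb\|.\tag{2.2}$$
Without strict convexity, $W(a,b)$ can vanish for $a\ne b$. It nevertheless controls $Ja-Jb$, by the following standard consequence of uniform smoothness.

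**Lemma 2.2.** *For all $R,\delta>0$ there is $K_{R,\delta}$ such that*
$$\|Ja-Jb\|\le\delta+K_{R,\delta}W(a,b)\quad\text{whenever }\|a\|,\|b\|\le R.$$

*Proof.* Choose $t>0$ such that $\|J(a+h)-Ja\|\le\delta$ for $\|a\|\le R$ and $\|h\|=t$. By (2.2),
$$\begin{aligned}0\le W(a+h,b)&=W(a,b)+W(a+h,a)+2\langle h,Ja-Jb\rangle\\&\le W(a,b)+2t\delta+2\langle h,Ja-Jb\rangle.\end{aligned}$$
Taking the infimum over $h$ gives the claim with $K_{R,\delta}=1/(2t)$. □

### 2.2. Nearly asymptotically nonexpansive mappings

We write (1.2) in the form
$$\|T^nx-T^ny\|\le\|x-y\|+\varepsilon_n(1+\|x-y\|),\qquad 0\le\varepsilon_n\to0.\tag{2.3}$$
Indeed, (1.2) implies (2.3) with $\varepsilon_n=k_n-1+k_na_n$. Conversely, (2.3) implies (1.2) with $k_n=1+\varepsilon_n$ and $a_n=\varepsilon_n$.

If one orbit of $T$ is bounded, then (2.3) shows that $\bigcup_nT^n(B)$ is bounded for every bounded $B\subseteq C$.

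To accommodate discontinuous mappings, put
$$E(T)=\{p\in C:T^np\to p\}.$$
Recall that a mapping is *demicontinuous* if it takes norm convergent sequences to sequences converging weakly to the image of the limit.

**Lemma 2.3.** *Let $T:C\to C$ satisfy (2.3).*

(a) *For $p\in E(T)$ and $y\in C$, we have $\|T^ny-p\|\le\|y-p\|+\varepsilon_n(1+\|y-p\|)$.*

(b) *If some power $T^N$, $N\ge1$, is demicontinuous, then $E(T)=\mathrm{Fix}(T)$.*

*Proof.* For (a), apply (2.3) to $y$ and $T^ip$, and let $i\to\infty$. For (b), let $p\in E(T)$. Then $T^{N+i}p\rightharpoonup T^Np$, so $T^Np=p$. Hence $Tp=T^{kN+1}p\to p$ as $k\to\infty$. The reverse inclusion is clear. □

**Example 2.1.** Give $\mathbb R^2$ the norm whose unit ball is the sum of the Euclidean unit disc and the segment $\{0\}\times[-1,1]$. This norm is uniformly smooth. It satisfies $\|(s,t)\|\ge|s|$, with equality when $|t|\le|s|$. Thus $T(s,t)=(s,|s|)$ is nonexpansive, and its fixed point set is the nonconvex graph of $|s|$.

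The mapping $(I+T)/2$ moves $(1,0)$ to $(1,1/2)$ without decreasing the distance to the fixed point $0$. Moreover, no uniformly convex norm makes $T$ nearly asymptotically nonexpansive, since its fixed point set would then be convex [10, Lemma 2.5]. Problem 1.1 therefore cannot be reduced to the uniformly convex case by renorming.

## 3. Main results

Our standing hypotheses are the following.

- **(H1)** $T:C\to C$ satisfies (2.3) and has a bounded orbit.
- **(H2)** $F:C\to X$ is continuous and $\eta$-strongly accretive, $\|Fx\|\le L(1+\|x\|)$ on $C$ for some $L$, and $(I-\mu F)(C)\subseteq C$ for some $\mu>0$.

In the proofs we replace $F$ by $\mu F$, so that $\mu=1$. This changes neither (1.1) nor (1.3).

By reflexivity, the formula
$$\langle Sz,g\rangle=\mathrm{LIM}_n\langle T^nz,g\rangle\qquad(g\in X^*)$$
defines a point $Sz\in X$ for each $z\in C$. By separation, $Sz$ belongs to the closed convex hull of every tail of $\{T^nz\}$. Thus $S$ maps $C$ into $C$, and (2.3) shows that $S$ is nonexpansive.

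For nonexpansive mappings, the description of fixed points through Banach limits without strict convexity is due to Suzuki [14]. We need the following version. The existence assertion is included for completeness; compare [5, 6].

**Proposition 3.1.** *Under (H1), $\mathrm{Fix}(S)=E(T)\ne\emptyset$.*

*Proof.* Fix $w\in C$. The function $\varphi(z)=\mathrm{LIM}_i\|z-T^iw\|$ is convex, continuous and coercive. Shift invariance gives $\varphi(T^nz)\le\varphi(z)+\varepsilon_n(1+\varphi(z))$, and hence $\varphi(Sz)\le\varphi(z)$. Applying (F2) to a nonempty sublevel set of $\varphi$ in $C$ gives $\mathrm{Fix}(S)\neq\emptyset$.

Clearly $E(T)\subseteq\mathrm{Fix}(S)$. Conversely, suppose that $Sz=z$. Put $u_n=T^nz-z$ and $r=\mathrm{LIM}_n\|u_n\|^2$. Then
$$\mathrm{LIM}_n\langle u_n,g\rangle=0\quad\text{for all }g\in X^*.\tag{3.1}$$
For each $n$,
$$\mathrm{LIM}_i\|u_n-u_i\|^2=\mathrm{LIM}_i\|T^nz-T^nT^iz\|^2\le r+K\varepsilon_n.\tag{3.2}$$
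It follows from (3.1) and (3.2) that
$$0\le\mathrm{LIM}_iW(u_n-u_i,u_n)\le r+K\varepsilon_n-\|u_n\|^2.\tag{3.3}$$
Write $\Lambda=\mathrm{LIM}_n\mathrm{LIM}_i$, always in this order. By (3.3), $\Lambda W(u_n-u_i,u_n)=0$.

The functional $x\mapsto\mathrm{LIM}_i\langle x,Ju_i\rangle$ belongs to $X^*$, so (3.1) gives $\Lambda\langle u_n,Ju_i\rangle=0$. Together with (3.2), this yields
$$0\le\Lambda W(u_i-u_n,u_i)=\Lambda\|u_i-u_n\|^2-r+2\Lambda\langle u_n,Ju_i\rangle\le0.$$
Lemma 2.2 now gives
$$\Lambda\|J(u_n-u_i)-Ju_n\|=0,\qquad\Lambda\|J(u_i-u_n)-Ju_i\|=0.$$
Since $J$ is odd, $\Lambda\|Ju_n+Ju_i\|=0$. Consequently,
$$r=\Lambda\langle u_n,Ju_n+Ju_i\rangle=0.$$
By (3.3), $\|u_n\|^2\le K\varepsilon_n\to0$. Thus $z\in E(T)$. □

We next extend the variational inequality from points of $E(T)$ to averages along arbitrary orbits. Part (a) below follows Reich's minimization argument [8]. The use of Banach limits in (b) is modelled on Shioji and Takahashi [12].

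**Theorem 3.1.** *Let $X$ be uniformly smooth, and assume (H1) and (H2).*

(a) *The problem $\mathrm{VIP}_{E(T)}(F,C)$ has exactly one solution $x^*$.*

(b) *Put $\ell(x)=\langle Fx^*,J(x^*-x)\rangle$. For every nonempty bounded $B\subseteq C$,*
$$\limsup_{M\to\infty}\ \sup_{w\in B}\ \frac1M\sum_{m=1}^M\ell(T^mw)\le0.\tag{3.4}$$

*Proof.* **(a)** For $k\ge1$, apply (F3) to $(kS+I-F)/(k+1)$. We obtain $z_k\in C$ with
$$Fz_k=k(Sz_k-z_k).\tag{3.5}$$
For $p\in\mathrm{Fix}(S)$, nonexpansiveness of $S$ and strong accretivity give
$$\langle Fz_k,J(z_k-p)\rangle\le0,\qquad\eta\|z_k-p\|^2\le-\langle Fp,J(z_k-p)\rangle.\tag{3.6}$$
Thus $\{z_k\}$ and $\{Fz_k\}$ are bounded, and $z_k-Sz_k\to0$.

The minimizers over $C$ of $\Phi(z)=\mathrm{LIM}_k\|z_k-z\|^2$ therefore form a nonempty bounded closed convex $S$-invariant set. By (F2), it contains a point $x^*\in\mathrm{Fix}(S)=E(T)$. For $0<t\le1$ we have $x^*-tFx^*\in C$. By (2.2) and (F1),
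$$0\le\Phi(x^*-tFx^*)-\Phi(x^*)=2t\,\mathrm{LIM}_k\langle Fx^*,J(z_k-x^*)\rangle+o(t).$$
Divide by $t$, let $t\downarrow0$, and use (3.6). We get $\mathrm{LIM}_k\|z_k-x^*\|^2=0$, so a subsequence of $\{z_k\}$ converges to $x^*$. Along this subsequence, the first inequality in (3.6) gives (1.1) with $D=E(T)$.

If $\bar x$ is another solution, adding the two variational inequalities gives $\langle Fx^*-F\bar x,J(x^*-\bar x)\rangle\le0$. Hence $\bar x=x^*$.

**(b)** Suppose that (3.4) fails. Then there are $\delta>0$, $M_j\to\infty$ and $w_j\in B$ for which the corresponding averages are at least $\delta$. The set $\Omega=\{T^mw_j:m,j\ge1\}$ is bounded and $T$-invariant. For bounded $h:\Omega\to\mathbb R$, put
$$\nu(h)=\mathrm{LIM}_j\frac1{M_j}\sum_{m=1}^{M_j}h(T^mw_j).$$
The functional $\nu$ is positive and linear. It satisfies $\nu(1)=1$, $\nu(h\circ T)=\nu(h)$ and $\nu(\ell)\ge\delta$.

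For $z\in C$, define $g_z\in X^*$ by $\langle x,g_z\rangle=\nu(\langle x,J(z-\cdot)\rangle)$. By (F1), $z\mapsto g_z$ is norm continuous. Using $W\ge0$, the invariance of $\nu$ and (2.3), we obtain, for fixed $z$,
$$\begin{aligned}2\langle T^nz-z,g_z\rangle&\le\nu(\|T^nz-\cdot\|^2)-\nu(\|z-\cdot\|^2)\\&=\nu\big(\|T^nz-T^n(\cdot)\|^2-\|z-\cdot\|^2\big)\le K\varepsilon_n.\end{aligned}$$
Applying $\mathrm{LIM}_n$ gives $\langle Sz-z,g_z\rangle\le0$. By (3.5), $\langle Fz_k,g_{z_k}\rangle\le0$ for every $k$. Passing to the subsequence converging to $x^*$ yields
$$\nu(\ell)=\langle Fx^*,g_{x^*}\rangle\le0,$$
a contradiction. □

The following proposition is the central step. Its hypothesis involves only values of $J$. The points $y_{j,i}$ need not be close to $v_j$, to one another, or to their images.

**Proposition 3.2.** *In the setting of Theorem 3.1, let $\{v_j\}\subset C$ be bounded and let $n_j\to\infty$. Suppose that for each fixed $i\ge1$ there are points $y_{j,i}\in C$, defined for large $j$, such that, as $j\to\infty$,*
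$$\|J(y_{j,i}-x^*)-J(v_j-x^*)\|\to0,\qquad\|J(T^{n_j-i}y_{j,i}-x^*)-J(v_j-x^*)\|\to0.\tag{3.7}$$
*Then $\limsup_j\ell(v_j)\le0$.*

*Proof.* Translate the problem so that $x^*=0$. Put $r_j=\|v_j\|$, choose $R>\sup_jr_j$, and define
$$\omega(t)=\sup\{\|J(a-th)-Ja\|:\|a\|,\|h\|\le R\}.$$
Then $\omega(t)\to0$ as $t\downarrow0$. Given $\delta>0$, fix $t\in(0,1)$ such that $2RK_{R,\delta}\,\omega(t)\le\delta$. Since $0\in C$, we have $tv_j\in C$. Put
$$q_{j,i}=T^{n_j-i}(tv_j).$$
We claim that, for every $i\ge1$,
$$\limsup_j\|t^{-1}Jq_{j,i}-Jv_j\|\le2\delta.\tag{3.8}$$

Fix $i$, and abbreviate $y=y_{j,i}$, $y'=T^{n_j-i}y$ and $q=q_{j,i}$. Below, $o(1)$ refers to $j\to\infty$. Since $J$ preserves norms, (3.7) gives $\|y\|=r_j+o(1)$ and $\|y'\|=r_j+o(1)$. Lemma 2.3(a) gives $\|q\|\le tr_j+o(1)$. In particular, $\|y\|\le R$ and $\|q/t\|\le R$ for large $j$.

From $W\ge0$ and (3.7),
$$\|y'-q\|^2\ge\|y'\|^2-2\langle q,Jy'\rangle=r_j^2-2\langle q,Jv_j\rangle+o(1).$$
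From (2.2) and (3.7),
$$\begin{aligned}\|y-tv_j\|^2&=\|y\|^2-2t\langle v_j,Jy\rangle+W(y-tv_j,y)\\&\le r_j^2-2tr_j^2+2tR\,\omega(t)+o(1).\end{aligned}$$
By (2.3), $\|y'-q\|^2\le\|y-tv_j\|^2+o(1)$. Combining these three estimates gives
$$\langle q/t,Jv_j\rangle\ge r_j^2-R\,\omega(t)-o(1).$$
Therefore
$$W(q/t,v_j)=\|q/t\|^2-2\langle q/t,Jv_j\rangle+r_j^2\le2R\,\omega(t)+o(1).$$
Lemma 2.2 and the choice of $t$ prove (3.8). Note that $t$ does not depend on $i$.

The set $B=\{T^n(tv_j):n,j\ge1\}$ is bounded. By Theorem 3.1(b), there is $M$ such that
$$\frac1M\sum_{m=1}^M\ell(T^mw)\le t\delta\quad\text{for all }w\in B.$$
For large $j$, take $w=T^{n_j-M-1}(tv_j)$. Its next $M$ iterates are $q_{j,M},\dots,q_{j,1}$. Since $\ell(x)=-\langle Fx^*,Jx\rangle$, we obtain
$$\ell(v_j)\le\frac1{tM}\sum_{i=1}^M\ell(q_{j,i})+\frac{\|Fx^*\|}M\sum_{i=1}^M\|t^{-1}Jq_{j,i}-Jv_j\|.$$
By (3.8), $\limsup_j\ell(v_j)\le\delta(1+2\|Fx^*\|)$. As $\delta>0$ was arbitrary, the proposition follows. □

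We now turn to the iteration of [10], which we leave unchanged.

**Algorithm 3.1.**

*Step 0.* Select $x_1\in C$, $\{\alpha_n\}\subset(0,1]$ and $\{\lambda_n\}\subset(0,1)$.

*Step 1.* For $n\ge1$, compute
$$y_n=x_n-\alpha_n\mu Fx_n,\qquad x_{n+1}=(1-\lambda_n)y_n+\lambda_nT^ny_n.$$

Our conditions on the parameters are:

- **(B1)** $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- **(B2)** $\dfrac{\alpha_{n+i}}{\lambda_n(1-\lambda_n)}\to0$ as $n\to\infty$, for every fixed $i\ge1$;
- **(B3)** $\{\lambda_n\varepsilon_n\}$ is negligible in the sense of (2.1).

**Theorem 3.2.** *Let $C$ be a nonempty closed convex subset of a real uniformly smooth Banach space. Let $T$ and $F$ satisfy (H1) and (H2), and assume (B1)–(B3). Then:*

(a) *The problem $\mathrm{VIP}_{E(T)}(F,C)$ has a unique solution $x^*$. If $T$, or some power of $T$, is demicontinuous, then $E(T)=\mathrm{Fix}(T)$.*

(b) *The sequences generated by Algorithm 3.1 lie in $C$ and are bounded.*

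(c) *Both $\{x_n\}$ and $\{y_n\}$ converge strongly to $x^*$. In particular, (A4) holds automatically.*

*Proof.* **(a)** This follows from Theorem 3.1(a) and Lemma 2.3(b).

**(b)** The iterates lie in $C$ by convexity and (H2). Translate so that $x^*=0$, changing $L$ if necessary, and put $s_n=\|x_n\|^2$.

The points $x_n/(1+\|x_n\|)$ and $y_n/(1+\|x_n\|)$ are bounded and differ by at most $L\alpha_n$. Hence (F1) gives
$$\frac{\|Jy_n-Jx_n\|}{1+\|x_n\|}\to0.\tag{3.9}$$
By (2.2), there are numbers $0\le\tau_n\to0$ with $W(y_n,x_n)\le\alpha_n\tau_n(1+s_n)$. Strong accretivity now yields
$$\begin{aligned}\|y_n\|^2&=s_n-2\alpha_n\langle Fx_n,Jx_n\rangle+W(y_n,x_n)\\&\le(1-2\eta\alpha_n)s_n+2\alpha_n\ell(x_n)+\alpha_n\tau_n(1+s_n).\end{aligned}\tag{3.10}$$
Also $1+\|y_n\|^2\le K(1+s_n)$. Lemma 2.3(a) therefore gives
$$\|T^my_n\|^2\le\|y_n\|^2+K\varepsilon_m(1+s_n)\quad\text{for all }m,n.\tag{3.11}$$

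Set
$$d_n=W(y_n,x_{n+1})+W(T^ny_n,x_{n+1}),\qquad D_n=\lambda_n(1-\lambda_n)d_n.$$
The definition of $x_{n+1}$ makes the linear terms cancel in the following identity:
$$\begin{aligned}&(1-\lambda_n)\|y_n\|^2+\lambda_n\|T^ny_n\|^2-s_{n+1}\\&\qquad=(1-\lambda_n)W(y_n,x_{n+1})+\lambda_nW(T^ny_n,x_{n+1}).\end{aligned}$$
The right-hand side is at least $D_n$. Combining this with (3.10) and (3.11), we obtain
$$s_{n+1}+D_n\le(1-2\eta\alpha_n)s_n+2\alpha_n\ell(x_n)+e_n(1+s_n),\tag{3.12}$$
where $e_n=\alpha_n\tau_n+K\lambda_n\varepsilon_n$ is negligible by (B3).

Since $2\ell(x_n)\le\eta s_n+\|Fx^*\|^2/\eta$, Lemma 2.1 shows that $\{s_n\}$ is bounded. Hence $\{y_n\}$ and $\{T^ny_n\}$ are bounded too.

**(c)** Fix $\delta>0$. We first show that there is an integer $M\ge1$ such that
$$\ell(x_n)\le\delta+M\sum_{i=1}^Md_{n-i}\quad\text{for all large }n.\tag{3.13}$$
Otherwise, for each $j$ there is $n_j>2j$ with
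$$\ell(x_{n_j})>\delta+j\sum_{i=1}^jd_{n_j-i}.$$
The left-hand side is bounded, so $d_{n_j-i}\to0$ for every fixed $i\ge1$. By Lemma 2.2 and (3.9), the three differences
$$Jy_n-Jx_{n+1},\qquad JT^ny_n-Jx_{n+1},\qquad Jy_n-Jx_n$$
tend to zero in norm along $n=n_j-i$. Adding finitely many such differences gives, for every fixed $i$,
$$\|Jy_{n_j-i}-Jx_{n_j}\|\to0,\qquad\|JT^{n_j-i}y_{n_j-i}-Jx_{n_j}\|\to0.$$
Proposition 3.2, with $v_j=x_{n_j}$ and $y_{j,i}=y_{n_j-i}$, yields $\limsup_j\ell(x_{n_j})\le0$. This contradiction proves (3.13).

Next put
$$Q_n=\sum_{i=1}^MD_{n-i},\qquad P_n=\sum_{i=1}^M\frac{M+1-i}{M}D_{n-i}.$$
Then $0\le P_n\le Q_n$ and $P_{n+1}=P_n+D_n-Q_n/M$. By (B2), for all large $n$,
$$2M\alpha_n\sum_{i=1}^Md_{n-i}\le\frac{Q_n}{2M}.\tag{3.14}$$
Let $t_n=s_n+P_n$, and take $n$ so large that also $2\eta\alpha_n\le1/(2M)$. From (3.12)–(3.14),
$$\begin{aligned}t_{n+1}&\le(1-2\eta\alpha_n)s_n+P_n-\frac{Q_n}{2M}+2\delta\alpha_n+e_n(1+s_n)\\&\le(1-2\eta\alpha_n)t_n+2\delta\alpha_n+e_n(1+t_n).\end{aligned}$$
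Lemma 2.1 gives $\limsup s_n\le\delta/\eta$. Since $\delta$ was arbitrary, $x_n\to x^*$, and therefore $y_n\to x^*$.

Finally, Lemma 2.3(a) shows that $T^nx_n$, $T^{n+1}x_n$, $T^ny_n$ and $T^{n+1}y_n$ all tend to $x^*$. This proves (A4). □

**Remark 3.1.** The assumptions of [10, Theorem 3.2] on $T$ and $F$ imply (H1) and (H2). Conditions (A1) and (A2) imply (B1) and (B2). Under (A3), $\varepsilon_n=(k_n-1)+k_na_n$ is the sum of a summable sequence and one of order $o(\alpha_n)$, so (B3) holds. Thus Theorem 3.2 contains the convergence assertion of [10, Theorem 3.2], with (A4) deleted.

**Remark 3.2.** The relaxation parameters may tend to zero. Given any $\varepsilon_n\to0$ and any nonincreasing $\{\alpha_n\}$ satisfying (B1), the choice
$$\lambda_n=\min\Big\{\frac12,\frac{\alpha_n}{\sqrt{\varepsilon_n+1/n}}\Big\}$$
satisfies (B2) and (B3).

**Example 3.1.** Some restriction on $\lambda_n$ is needed at both ends of $[0,1]$. In both cases below, $C=X$, $Fx=x-1$, $\mu=1$ and $x^*=0$.

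(i) Take $X=\mathbb R$, $T=0$ and $\lambda_n=\alpha_n=1/(n+1)$. Then $(n+1)^2x_{n+1}=n^2x_n+n$, so $x_n\to1/2$. Thus boundedness of the ratios in (B2) is not enough.

(ii) Take $X=\mathbb C$ as a real Hilbert space and $Tx=\zeta x$, where $\zeta$ is a primitive cube root of unity. Let $\lambda_n=1$ and $\alpha_n=1/n$. The numbers $b_n=nx_{n+1}$ satisfy $b_0=0$ and $b_n=\zeta^n(b_{n-1}+1)$. Hence $b_{3k+3}=b_{3k}+2+\zeta^2$, and $x_{3k+1}=(2+\zeta^2)/3\ne0$ for all $k\ge1$.

The same tools give a counterpart, for uniformly smooth spaces, of the Cesàro mean theorem in [13].

**Theorem 3.3.** *Let $X$ be uniformly smooth, and assume (H1), (H2) and (B1). Suppose that $\bar\varepsilon_n=\frac1n\sum_{m=1}^n\varepsilon_m$ is negligible. For $x_1\in C$, define*
$$y_n=x_n-\alpha_n\mu Fx_n,\qquad x_{n+1}=\frac1n\sum_{m=1}^nT^my_n.$$
*Then $\{x_n\}$ converges strongly to the solution $x^*$ of $\mathrm{VIP}_{E(T)}(F,C)$.*

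*Proof.* Translate so that $x^*=0$, and put
$$D_n=d_n=\frac1n\sum_{m=1}^nW(T^my_n,x_{n+1})=\frac1n\sum_{m=1}^n\|T^my_n\|^2-\|x_{n+1}\|^2.$$
Estimates (3.10) and (3.11) remain valid. They give (3.12) with $e_n=\alpha_n\tau_n+K\bar\varepsilon_n$, and boundedness follows as before. By Lemma 2.2, for a suitable $R$ and every $\delta'>0$,
$$\ell(x_{n+1})\le\frac1n\sum_{m=1}^n\ell(T^my_n)+\|Fx^*\|(\delta'+K_{R,\delta'}d_n).$$
Together with Theorem 3.1(b), this gives (3.13) for every $\delta>0$. Inequality (3.14) holds because $D_n=d_n$ and $\alpha_n\to0$. The argument following (3.14) then yields $x_n\to x^*$. □

## 4. Applications

We first consider a relaxed form of the viscosity schemes studied in [1, 11]. The reduction to a constant anchor follows an idea of Suzuki [15].

**Theorem 4.1.** *Let $C$ be a nonempty closed convex subset of a real uniformly smooth Banach space. Let $T$ be demicontinuous and satisfy (H1), and let $f:C\to C$ be a contraction with constant $\rho<1$. Assume (B1)–(B3), with (B2) holding also for $i=0$. For $z_1\in C$, define*
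$$z_{n+1}=\alpha_nf(z_n)+(1-\alpha_n)\big[(1-\lambda_n)z_n+\lambda_nT^nz_n\big].$$
*Then $\{z_n\}$ converges strongly to the unique solution $q$ of $\mathrm{VIP}_{\mathrm{Fix}(T)}(I-f,C)$.*

*Proof.* The operator $I-f$ satisfies (H2) with $\mu=1$, so $q$ exists and is unique. Put $u=f(q)$ and $F_0x=x-u$. Since $F_0q=(I-f)q$, the point $q$ also solves $\mathrm{VIP}_{\mathrm{Fix}(T)}(F_0,C)$.

Let $U_n=(1-\lambda_n)I+\lambda_nT^n$, and define
$$v_1=u,\qquad v_{n+1}=\alpha_nu+(1-\alpha_n)U_nv_n.$$
This is the sequence $\{y_n\}$ of Algorithm 3.1 for $F_0$, with $x_1=u$ and step sizes $1,\alpha_1,\alpha_2,\dots$. The shifted steps satisfy (B1) and (B2). They also satisfy (B3), since shifting changes each sum $\sum_{i=m}^n\alpha_i$ by at most one. Hence $v_n\to q$.

For $t_n=\|z_n-v_n\|$, inequality (2.3) gives
$$t_{n+1}\le(1-(1-\rho)\alpha_n)t_n+\rho\alpha_n\|v_n-q\|+\lambda_n\varepsilon_n(1+t_n).$$
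Lemma 2.1 with $b=0$ yields $t_n\to0$. □

Our second application removes (A4) and uniform continuity from the convergence assertion of [10, Theorem 4.1].

**Theorem 4.2.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $X$. Let $\psi:X\to\mathbb R$ be convex and continuously differentiable, with $\mathbb S=\operatorname{argmin}_C\psi\ne\emptyset$. Suppose that $T=I-\nabla\psi$ maps $C$ into itself and satisfies (2.3) on $C$. Under (H2) and (B1)–(B3), Algorithm 3.1 converges strongly to the unique solution of $\mathrm{VIP}_{\mathbb S}(F,C)$.*

*Proof.* A fixed point of $T$ in $C$ is a zero of $\nabla\psi$, and so belongs to $\mathbb S$. Conversely, if $z\in\mathbb S$, then $Tz\in C$ gives
$$0\le\langle\nabla\psi(z),Tz-z\rangle=-\|\nabla\psi(z)\|^2.$$
Thus the fixed point set of $T|_C$ is $\mathbb S$. In particular, $T$ has a bounded orbit. Since $T$ is continuous, Theorem 3.2 applies. □

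## 5. Conclusion

Under (H1), (H2) and (B1)–(B3), the iteration of Sahu and Yao converges strongly in every uniformly smooth Banach space, and their condition (A4) follows as a consequence. The limit solves the variational inequality over $E(T)$, which is the fixed point set whenever some power of $T$ is demicontinuous. We do not claim that (B3) is necessary. Our proof uses uniform smoothness and does not cover the wider class of spaces considered in [1, 11].
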